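# Luck Matters at Every Depth: Teacher Recovery by Gradient Descent in Over-Parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on a deep ReLU student that is wider than its teacher. For one hidden layer and weakly overlapping nodes, Tian, Jiang, Gong and Morcos showed that student nodes starting near teacher nodes converge to them, while the other nodes lose their fan-out weights. They conjectured the same behavior for deeper networks. We prove it at every depth, with a geometric rate, for the exact gradient of either the population or the empirical loss. In place of small overlap we assume that node boundaries in adjacent layers cross within the data. An example shows that some assumption of this kind is needed. We then prove our assumption for Gaussian inputs and random teachers whose input and hidden widths are at least $C\log^2N$, where $N$ is the number of student nodes. For these networks, at each fixed depth, the radius of convergence is inverse polynomial in $N$, and the numbers of steps and samples are polynomial.

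## 1 Introduction

A wide network trained on the outputs of a smaller one often reproduces the hidden nodes of the smaller network, although it never observes them [1, 2]. How can a signal at the output identify a node several layers below? What becomes of the surplus nodes? How many samples and gradient steps does this take?

Tian et al. [1] approach these questions through *lucky* student nodes, which start close to teacher nodes. The remaining nodes are called *irrelevant*. Their main result (Theorem 5 of [1]) concerns one hidden layer. If distinct nodes are rarely active together, the lucky nodes converge to the teacher and the fan-out weights of the irrelevant nodes vanish geometrically. In their Section 3.4 they conjecture that, in a deep network, the lucky nodes of every layer converge and every weight from an irrelevant node to a lucky node vanishes.

We prove this under a condition that we call *visibility*. Theorem 1 turns visibility into curvature of the loss. Theorem 2, our main result, gives convergence at any depth. Theorem 3 verifies its hypotheses for random networks, with polynomial constants. These results bear on several questions.

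**Recovery of hidden nodes.** For one hidden layer, local linear convergence is known at equal width [3, 4]. Over-parameterized students have been analyzed from small initial loss [5] and with sparse regularization [6]. For deep networks, Tian [2] shows that a small gradient on every sample forces specialization in the *lowest* layer, and leaves the other layers and the dynamics open. Results for very wide networks [8] give zero training loss but do not recover the teacher. To our knowledge, Theorems 2 and 3 are the first guarantees that gradient descent recovers every layer of a deep ReLU teacher inside a wider student.

**Overlap.** We use neither the small-overlap assumption of [1] nor its assumption that certain expectations factor. Nodes may be strongly correlated, weights may have either sign, and a single output suffices.

**Identifiability.** Intersections of node boundaries are a known tool for showing that a function determines its parameters [9–12]. A Jacobian rank condition for local identifiability appears in [13]. Visibility is a quantitative relative of the intersection condition of [9, 11]. For dynamics we need a bound on singular values, and we need it at points where surplus nodes make the parameters non-identifiable.

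**Generalization and lottery tickets.** From finitely many samples, the student converges to a network that equals the teacher on all inputs. If the irrelevant nodes are pruned and the lucky ones are reset to their initial values, as in [17], training succeeds again.

Like the conjecture, our results assume that lucky nodes are present at the start.

## 2 Mathematical Framework

**Notation.** The layers are $0,\dots,L$, with $L\ge2$. Layer $l$ has $m_l$ teacher nodes and $n_l\ge m_l$ student nodes, where $m_0=n_0=d$ and $m_L=n_L$. Put $N=\sum_l n_l$. A node $j$ in layer $l$ computes $z_j=w_j\cdot h_{l-1}+b_j$, where $h_0=x$ and hidden nodes output $h_j=\sigma(z_j)=\max(z_j,0)$. The top layer is affine.

We write $\theta=(W,V)$, with $W$ the parameters of all hidden layers and $V$ those of the top layer. The student computes $f_\theta$ and the teacher computes $f^*$. Inputs have law $\mu$, and $\tilde x=(x,1)$. Euclidean and Frobenius norms are written $|\cdot|$, and $L^2(\mu)$ and operator norms $\|\cdot\|$. Constants $C,c>0$ depend only on $L$ and may change between occurrences.

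**Lucky and irrelevant nodes.** In each layer, $m_l$ student nodes are matched with the teacher nodes and called lucky. Inputs and outputs count as lucky. The *reference point* $\theta^*=(W^*,V^*)$ is defined as follows.

- The lucky nodes carry the teacher's weights and biases.
- Weights from irrelevant nodes to lucky nodes are zero.
- The incoming weights and biases of irrelevant nodes are arbitrary. They may be taken to be their initial values.

Let $\mathcal M$ be the set of parameters that agree with $\theta^*$ up to positive rescaling of lucky hidden nodes and arbitrary changes to the incoming parameters of irrelevant nodes. Explicitly, for lucky $j$,

$$w_{jk}=c_jw^*_{jk}/c_k\ \ (k\text{ lucky}),\qquad w_{jk}=0\ \ (k\text{ irrelevant}),\qquad b_j=c_jb_j^*, \tag{1}$$

where $c_j>0$, and $c_j=1$ on inputs and outputs. Every point of $\mathcal M$ computes $f^*$. The conjecture of [1] amounts to convergence to $\mathcal M$.

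We fix a size bound $R\ge2$ that is at least $N$, $|\theta^*|$, $\mathbb E|\tilde x|^4$, and $1/|w_j^*|$ for all lucky hidden $j$.

**Objective.** The loss is $J(\theta)=\frac12\|f_\theta-f^*\|^2$. All layers are trained together:

$$W^{t+1}=W^t-\eta\kappa\nabla_WJ(\theta^t),\qquad V^{t+1}=V^t-\eta\nabla_VJ(\theta^t). \tag{2}$$

Gradients are computed by backpropagation with $\sigma'(0)=0$. Plain gradient descent is the case $\kappa=1$. Our results also hold for networks without biases, by deleting those coordinates.

**Frozen gates.** A *pattern* $s$ assigns a gate $s_a\in\{0,1\}$ to each hidden node. The pattern of $x$ is $s_\theta(x)=(\mathbf 1[z_a(x)>0])_a$. If we freeze the gates by setting $h_a=s_az_a$, the output becomes $P_s(\theta)\tilde x$ and the pre-activations become $Z_{a,s}(\theta)\cdot\tilde x$.

The first $d$ coordinates of $Z_{a,s}$ form the *slope* of $a$. The *top-down signal* $\beta_{a,s}\in\mathbb R^{n_L}$ is the derivative of the frozen output with respect to $h_a$. All these quantities are polynomials in $\theta$ of degree at most $L$. Define

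$$\Phi_\theta(x)\delta=\big(DP_{s_\theta(x)}(\theta)\,\delta\big)\tilde x,\qquad \Phi_*=\Phi_{\theta^*},$$

so that $\nabla J=\mathbb E[\Phi_\theta^\top(f_\theta-f^*)]$. The directions transverse to $\mathcal M$ are

$$\mathcal N=\{\delta:\ \delta w_j\perp w_j^*\text{ for lucky hidden }j,\quad \delta w_k=0,\ \delta b_k=0\text{ for irrelevant }k\}.$$

The central question is then:

> *Does the output detect every direction in $\mathcal N$, however deep in the network it lies?*

We answer it by comparing regions that differ in at most three gates. A *test* with *head* $j$ is a set $T$ of hidden nodes of one of these forms:

1. $\{j\}$, where $j$ is lucky or lies in the last hidden layer;
2. $\{j,k\}$, where $j$ is lucky and $k$ is irrelevant and one layer below;
3. $\{j,k,k'\}$, where $j$ is lucky and $k\ne k'$ are lucky and one layer below.

A *cube* of $T$ is a set of $2^{|T|}$ patterns that agree outside $T$. The signal $\beta_j$ is constant on a cube, and so are the slopes of the nodes in the lowest layer of $T$. The cube is *$\alpha$-sharp* if, at $\theta^*$, these slopes have norm at least $\alpha$ and, when $j$ is lucky, $|\beta_j|\ge\alpha$. Let $M_s=\mathbb E[\tilde x\tilde x^\top\mathbf 1[s_{\theta^*}(x)=s]]$.

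**Assumption 1 (Visibility).** There is $\alpha\in(0,1]$ such that every test $T$ satisfies

$$\sum_{\alpha\text{-sharp cubes }\mathcal C\text{ of }T}\ \min_{s\in\mathcal C}\lambda_{\min}(M_s)\ \ge\ \alpha .$$

Suppose that $\mu$ has a density. Then Assumption 1 holds for some $\alpha$ as soon as each test has one cube whose patterns all have positive probability, with $\beta_j\ne0$ if $j$ is lucky. Indeed, those $M_s$ are positive definite, and a node with zero slope cannot switch while the gates below it stay fixed.

**Theorem 1 (Curvature from Visibility).** *Under Assumption 1, the bound*

$$\|\Phi_*\delta\|^2\ge\lambda|\delta|^2\qquad\text{for all }\delta\in\mathcal N \tag{3}$$

*holds with $\lambda=(\alpha/R)^C$.*

All proofs are in the Appendix. The idea here is that the mixed difference of $P_s$ in the gates of $j$ and $k$ equals $w_{jk}\beta_jZ_k^\top$. This isolates one weight, whatever the rest of the network does.

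## 3 Analysis of the Dynamics

The Jacobian $\Phi_\theta(x)$ jumps when a gate switches. We measure the mass near the boundaries by

$$\psi(r)=\mathbb E\Big[|\tilde x|^2\,\mathbf 1\big[\min_a|z_a(x)|\le r|\tilde x|\big]\Big],$$

where the minimum is over hidden nodes at $\theta^*$. If every hidden $z_a$ is nonzero almost surely, then $\psi(r)\to0$ as $r\to0$. In that case the condition on $r$ below can always be met.

### 3.1 Over-Parameterization in Multi-layer Networks

**Theorem 2 (Convergence at Any Depth).** *There is $C=C(L)$ with the following property. Suppose that (3) holds with $\lambda\in(0,1]$, and that $r\in(0,1]$ satisfies $\psi(r)\le\lambda R^{-C}$. Put $\varepsilon=r\lambda^3R^{-C}$ and let $0<\eta\le R^{-C}$. Assume $|W^0-W^*|\le\varepsilon$ and one of the following:*

*(a) $|V^0-V^*|\le\varepsilon$ and $0<\kappa\le1$;*

*(b) $|V^0-V^*|\le B$ for an arbitrary $B\ge1$, and $0<\kappa\le(\varepsilon/B)^3$.*

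*Then the iterates (2) converge to a point $\theta^\infty\in\mathcal M$, and for all $t\ge0$,*

$$|\theta^t-\theta^\infty|\le2\kappa^{-1/2}\,(1-\eta\kappa\lambda/16)^t .$$

*Thus, in every layer, the lucky nodes converge to the teacher nodes up to rescaling, and all weights from irrelevant nodes to lucky nodes converge to zero.*

*The same holds for the empirical loss on at least $R^C/(\lambda^2\zeta)$ independent samples, with probability at least $1-\zeta$, simultaneously for all such initializations.*

The proof shows that the gradient dominates the residual near $\theta^*$. It then bounds the total movement of $W$ independently of $\kappa$, which keeps the iterates near $\theta^*$. Path-length arguments of this type are standard [14]. Case (b) uses a separation of time scales, as in [15]. Several remarks follow.

**The 2-layer case.** For $L=2$ all tests are single nodes. Suppose that $\mu$ has a density, positive on an open set that meets every node's hyperplane. Then the theorem applies whenever the hyperplanes are distinct and no teacher node has zero fan-out. The overlap of two nodes may be arbitrarily close to total, whereas the conditions of [1] need relative overlap $O(1/n_1)$.

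**An arbitrary top layer.** As in [1], case (b) does not need the top-layer weights of irrelevant nodes to start small. We pay for this with a small $\kappa$ instead of small overlap. Without biases, this is still plain gradient descent from a rescaled start: multiply each hidden layer by $\kappa^{-1/(2L)}$ and the top layer by $\kappa^{(L-1)/(2L)}$. In both (a) and (b), a lucky *hidden* node must start close to its teacher in all its incoming weights, including those from irrelevant nodes.

**Lottery tickets.** Deleting the irrelevant nodes shrinks $\mathcal N$. It does not increase $\psi$, the size bound, or the initial distance. So Theorem 2 applies to the pruned and reset network with the same constants.

**Many-to-one mapping.** Visibility excludes two student nodes with the same boundary. Such duplicates can destroy geometric convergence even for a single teacher node [7].

### 3.2 Why a Cross-layer Assumption Is Needed

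Small overlap within layers does not imply the conjecture. Let $x$ be uniform on $[0,3]$, let $f^*(x)=\sigma(\sigma(x-1)-1)$, and consider the student

$$\sigma\big(\sigma(x-1)+w\,\sigma(\tfrac12-x)-1\big),\qquad 0<w<1 .$$

Its two first-layer nodes have disjoint activation regions, and it is arbitrarily close to the reference point $w=0$. Its loss is zero, so gradient descent never moves and $w$ does not vanish. The cause is a pair of connected nodes that are never active together, an obstruction to identifiability noted in [9].

## 4 Checking Assumption 1

We now verify the hypotheses for random networks with the usual variance $2/\text{fan-in}$. Let $\mu=N(0,I_d)$, and draw $\theta^*$ with zero biases and independent weights as follows.

- A lucky node in layer $l$ receives $N(0,2/m_{l-1})$ weights from the lucky nodes below it.
- An irrelevant node in layer $l$ receives $N(0,2/n_{l-1})$ weights from all nodes below it.

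**Theorem 3 (Random Deep Teachers).** *For every $L$ there is $C$ such that, if*

$$\min(d,m_1,\dots,m_{L-1})\ge C\log^2N,$$

*then with probability at least $1-1/N$, Assumption 1 holds with $\alpha\ge N^{-C}$, and the conditions on $\lambda$ and $r$ in Theorem 2 hold with $R=N^3$ and $\lambda,r\ge N^{-C}$.*

**Polynomial time and sample size.** Together, Theorems 2 and 3 show that plain gradient descent converges from every point within $N^{-C}$ of $\theta^*$. With a suitable step size it uses $N^C$ samples and reaches parameter error $\epsilon$ in $N^C\log(2/\epsilon)$ steps. With $\kappa$ inverse polynomial, the top layer may instead start anywhere at polynomial norm, for instance at zero.

**Architectures.** The widths may increase or decrease from layer to layer, and the output may be scalar. If the teacher's input and hidden widths are about $m$, the student may have up to $\exp(c\sqrt m)$ nodes.

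**Large overlap.** Two orthogonal first-layer nodes are both active with probability $1/4$, and each is active with probability $1/2$. These networks are therefore far from the small-overlap regime.

## 5 Conclusion and Future Work

We proved the multi-layer conjecture of [1] for visible networks, showed that it fails without some cross-layer condition, and obtained polynomial bounds for random teachers. Three limitations remain. The result is local and does not show that random initialization supplies lucky nodes. It does not cover several students sharing one teacher node. Finally, the exponents grow with the depth, and we have not optimized them.

## 6 Appendix: Proofs

Within distance $1$ of $\theta^*$, the polynomials $P_s$, $Z_{a,s}$, $\beta_{a,s}$ and their first two derivatives are bounded by $R^C$, uniformly in $s$. We use this throughout.

### 6.1 Theorem 1

*Proof.* Fix $\delta\in\mathcal N$ and put $\mathcal E=\|\Phi_*\delta\|$. A dot denotes the derivative at $\theta^*$ in the direction $\delta$. Then

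$$\mathcal E^2=\sum_s\operatorname{tr}(\dot P_sM_s\dot P_s^\top)\ge\sum_s\lambda_{\min}(M_s)|\dot P_s|^2 .$$

The cubes of a test are disjoint. By Assumption 1, each test therefore has an $\alpha$-sharp cube on which $|\dot P_s|\le\mathcal E/\sqrt\alpha$ for every $s$. Whenever we use a test, we work on this cube and omit $s$.

The difference of $P_s$ in the gate of $j$ is $\beta_jZ_j^\top$. If $k$ is one layer below $j$, the difference of $Z_j$ in the gate of $k$ is $w_{jk}Z_k$. Both are identities in $\theta$. Differentiating them gives, for the head $j$ and any other $k\in T$,

$$\big|\dot\beta_jZ_j^\top+\beta_j\dot Z_j^\top\big|\le2\mathcal E/\sqrt\alpha, \tag{4}$$

$$\big|(\delta w_{jk}\,\beta_j+w^*_{jk}\dot\beta_j)Z_k^\top+w^*_{jk}\beta_j\dot Z_k^\top\big|\le4\mathcal E/\sqrt\alpha. \tag{5}$$

Let $D_l$ be the norm of the part of $\delta$ in layers at most $l$, with $D_0=0$. Fix $l$, and call a quantity *small* if its norm is at most $(R/\alpha)^C(\mathcal E+D_{l-1})$. In particular $\dot Z_k$ is small for hidden $k$ below layer $l$. We show that the part of $\delta$ in layer $l$ is small. It vanishes on irrelevant nodes, so only lucky nodes need attention.

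**Weights, $l=1$.** Use the test $\{j\}$. The first $d$ columns in (4) are $\dot\beta_jw_j^{*\top}+\beta_j\delta w_j^\top$. These two matrices are orthogonal because $\delta w_j\perp w_j^*$. Since $|\beta_j|\ge\alpha$, the vector $\delta w_j$ is small.

**Weights, $1<l<L$.** If $k$ is irrelevant, then $w^*_{jk}=0$, and (5) for the test $\{j,k\}$ shows that $\delta w_{jk}$ is small.

If $k\ne k'$ are lucky, (5) for the test $\{j,k,k'\}$ shows that both

$$\delta w_{jk}\,\beta_j+w^*_{jk}\dot\beta_j\qquad\text{and}\qquad\delta w_{jk'}\,\beta_j+w^*_{jk'}\dot\beta_j$$

are small. They come from the same cube, so we can eliminate $\dot\beta_j$. Hence $\delta w_{jk}w^*_{jk'}-\delta w_{jk'}w^*_{jk}$ is small. By Lagrange's identity and $\delta w_j\perp w_j^*$,

$$\sum_{k<k'\text{ lucky}}(\delta w_{jk}w^*_{jk'}-\delta w_{jk'}w^*_{jk})^2=|w_j^*|^2\sum_{k\text{ lucky}}\delta w_{jk}^2 .$$

So $\delta w_j$ is small.

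**Biases, $l<L$.** Use the test $\{j\}$. We now know that $\dot Z_j-(0,\dots,0,\delta b_j)$ is small. The slope of $j$ has norm at least $\alpha$, so the first $d$ columns of (4) show that $\dot\beta_j$ is small. The last column then shows that $\delta b_j$ is small.

**Top layer.** For each $j$ in layer $L-1$, the signal $\beta_j$ is column $j$ of $V$, and $\dot Z_j$ is small. By (4) for the test $\{j\}$, column $j$ of $\delta V$ is small. On any selected cube, the last column of $\dot P_s$ now equals the change in the output bias plus a small term. So that change is small too.

We have shown $D_l\le(R/\alpha)^C(\mathcal E+D_{l-1})$. Iterating gives $|\delta|\le(R/\alpha)^C\mathcal E$. ∎

### 6.2 Lemmas for Theorem 2

Here $\mu$ is arbitrary, and the only moment bound we use is $\mathbb E|\tilde x|^2\le R$. For fixed $x$, the pre-activations are piecewise polynomial along a segment in parameter space. The pattern thus changes finitely often, and

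$$f_{\theta+\delta}-f_\theta=\int_0^1\Phi_{\theta+u\delta}\,\delta\,du. \tag{6}$$

Fix $K=R^{C_0}$, with $C_0=C_0(L)$ large enough for the following three facts.

**Jacobian.** If $|\theta-\theta^*|\le1$, then

$$\|\Phi_\theta\|\le K,\qquad\|\Phi_\theta-\Phi_*\|\le K|\theta-\theta^*|+K\psi(K|\theta-\theta^*|)^{1/2}. \tag{7}$$

Indeed, each $z_a(x)$ changes by at most $K|\theta-\theta^*||\tilde x|$. So the pattern is unchanged outside the event in $\psi(K|\theta-\theta^*|)$. Where it is unchanged we use the bound on $D^2P_s$, and elsewhere the bound on $DP_s$.

**Projection.** If $|\theta-\theta^*|\le1/K$, there is $\pi(\theta)\in\mathcal M$ with

$$\theta-\pi(\theta)\in\mathcal N,\qquad|\pi(\theta)-\theta^*|\le K|\theta-\theta^*|. \tag{8}$$

To construct it, copy the incoming parameters of irrelevant nodes from $\theta$. Choose the scales of lucky hidden nodes in (1) from the bottom up by

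$$c_j=\frac{w_j\cdot w_j^*}{\sum_{k\text{ lucky}}(w^*_{jk})^2/c_k}.$$

This is exactly the orthogonality required by $\mathcal N$. The number $c_j$ is $w_j\cdot w_j^*/|w_j^*|^2$ times a weighted harmonic mean of the $c_k$. In layer $l$ it therefore lies between $(1-R|\theta-\theta^*|)^l$ and $(1+R|\theta-\theta^*|)^l$, which gives (8).

**Top layer.** Write $f_\theta=V\tilde h_W$, where $\tilde h_W=(h_{L-1},1)$. For $|W-W^*|\le1$ and every $V$,

$$\begin{gathered}\|\tilde h_W\|\le K,\qquad\|\tilde h_W-\tilde h_{W^*}\|\le K|W-W^*|,\\ \big|V^*\mathbb E[(\tilde h_W-\tilde h_{W^*})\tilde h_W^\top]\big|\le K|W-W^*|,\qquad|\nabla_WJ|\le K(1+|V-V^*|)^2.\end{gathered} \tag{9}$$

The last bound holds because the residual and the Jacobian are both affine in $V$.

Now set

$$\omega=\frac{\sqrt\lambda}{20},\qquad\rho=\frac{r\omega}{2K^2},\qquad\rho_1=\frac{\lambda\rho}{16K},\qquad\rho_2=\frac{\sqrt\lambda\,\rho_1}{16K}.$$

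For large $C$, the hypotheses of Theorem 2 imply

$$K^2\psi(r)\le\omega^2/4,\qquad\eta K^2\le1/2,\qquad\varepsilon\le\lambda\rho_2/(16K). \tag{10}$$

By (7), $\|\Phi_\theta-\Phi_*\|\le\omega$ whenever $|\theta-\theta^*|\le K\rho$. Write $e=f_\theta-f^*$ and

$$\mathcal B=\{|W-W^*|\le\rho/2,\ |V-V^*|\le\rho/2\}.$$

**Lemma 1 (Gradient Domination).** *For $\theta\in\mathcal B$, we have $|\theta-\pi(\theta)|\le2\|e\|/\sqrt\lambda$ and $|\nabla J|\ge\sqrt\lambda\|e\|/2$.*

*Proof.* Put $\delta=\theta-\pi(\theta)$. If $\delta=0$ then $e=0$, so assume $\delta\ne0$. By (6) and (8), $\|e-\Phi_*\delta\|\le\omega|\delta|$. With (3) this gives $\|e\|\ge0.95\sqrt\lambda|\delta|$, which proves the first claim.

Also $\|\Phi_\theta\delta-e\|\le2\omega|\delta|\le\|e\|/9$. Hence $\nabla J\cdot\delta=\langle e,\Phi_\theta\delta\rangle\ge\frac89\|e\|^2$. Dividing by $|\delta|\le\|e\|/(0.95\sqrt\lambda)$ proves the second claim. ∎

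**Lemma 2 (Descent).** *If $\theta$ and its successor $\theta^+$ both lie in $\mathcal B$, then $\|e^+\|\le(1-\eta\kappa\lambda/8)\|e\|$, and*

$$|W^+-W|\le\frac4{\sqrt\lambda}(\|e\|-\|e^+\|),\qquad|\theta^+-\theta|\le\frac4{\sqrt{\kappa\lambda}}(\|e\|-\|e^+\|).$$

*Proof.* We may assume $e\ne0$. Put $g^2=|\nabla_VJ|^2+\kappa|\nabla_WJ|^2$. By Lemma 1, $g^2\ge\kappa|\nabla J|^2\ge\kappa\lambda\|e\|^2/4$.

Change $V$ first and then $W$. The first move has no linearization error, so (6) gives

$$\|e^+-e-\Phi_\theta(\theta^+-\theta)\|\le2\omega|W^+-W|.$$

Also $\|e^+-e\|\le K\eta g$, and $2\omega\|e\|\le|\nabla J|/5$ by Lemma 1. Therefore

$$J(\theta^+)\le J(\theta)-\eta g^2+\tfrac15\eta\kappa|\nabla J|^2+\tfrac12K^2\eta^2g^2\le J(\theta)-\tfrac12\eta g^2 .$$

This gives the contraction. It also gives

$$\|e\|-\|e^+\|\ge\frac{\eta g^2}{2\|e\|}\ge\frac{\eta g\sqrt{\kappa\lambda}}4.$$

Finally, $|W^+-W|\le\eta\sqrt\kappa\,g$ and $|\theta^+-\theta|\le\eta g$. ∎

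**Lemma 3 (Top-layer Contraction).** *If $|W-W^*|\le\rho$, then for every $V$,*

$$|V^+-V^*|\le(1-\eta\lambda/4)|V-V^*|+\eta K|W-W^*|.$$

*Proof.* Let $\Sigma_W=\mathbb E[\tilde h_W\tilde h_W^\top]$. All top-layer directions lie in $\mathcal N$, so $\Sigma_{W^*}\succeq\lambda I$. By (9), $\frac\lambda4I\preceq\Sigma_W\preceq K^2I$. Now apply (9) to

$$V^+-V^*=(V-V^*)(I-\eta\Sigma_W)-\eta V^*\mathbb E[(\tilde h_W-\tilde h_{W^*})\tilde h_W^\top].\qquad∎$$

### 6.3 Theorem 2

*Proof.* **Local phase.** Suppose $|\theta^{t_0}-\theta^*|\le\rho_2$ for some $t_0$. Then $\|e^{t_0}\|\le K\rho_2=\sqrt\lambda\rho_1/16$. We claim that for all $t\ge t_0$,

$$|W^t-W^*|\le\rho_1/2,\qquad|V^t-V^*|\le\rho/2,\qquad\|e^t\|\le\|e^{t_0}\|.$$

Assume this up to time $t$. Lemma 3 gives the bound on $V^{t+1}$. The step in $W$ has length at most $\eta K\|e^t\|\le\rho_1/16$, so $\theta^{t+1}\in\mathcal B$. Lemma 2 therefore applies to every step so far. It gives the bound on $e^{t+1}$ and, by telescoping,

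$$|W^{t+1}-W^*|\le\rho_2+4\|e^{t_0}\|/\sqrt\lambda\le\rho_1/2 .$$

This proves the claim. By Lemma 2 the residual decays geometrically and the steps are summable. The limit $\theta^\infty\in\mathcal B$ has zero residual, so it lies in $\mathcal M$ by Lemma 1. Moreover,

$$|\theta^t-\theta^\infty|\le\frac{4\|e^t\|}{\sqrt{\kappa\lambda}}\le\kappa^{-1/2}(1-\eta\kappa\lambda/8)^{t-t_0}\qquad(t\ge t_0). \tag{11}$$

Case (a) follows with $t_0=0$.

**Arbitrary top layer.** In case (b), let $t_0=\lceil\frac4{\eta\lambda}\log(B/\varepsilon)\rceil\le\frac5{\eta\lambda}\log(B/\varepsilon)$. As long as $W$ has stayed within $2\varepsilon$ of $W^*$, Lemma 3 and (10) give

$$|V^t-V^*|\le(1-\eta\lambda/4)^tB+\rho_2/2\le B+1.$$

By (9), the movement of $W$ over at most $t_0$ such steps is bounded by

$$9KB^2\eta\kappa t_0\le\frac{45KB^3\kappa}{\lambda\varepsilon}\le\frac{45K\varepsilon^2}{\lambda}\le\varepsilon .$$

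By induction, $W$ stays within $2\varepsilon$ of $W^*$ up to time $t_0$. Then $|\theta^{t_0}-\theta^*|\le3\varepsilon+\rho_2/2\le\rho_2$, so (11) applies.

We have $(1-\eta\kappa\lambda/8)^{t_0}\ge1-\kappa\log(B/\varepsilon)\ge\frac12$. For $t<t_0$ we also have $|\theta^t-\theta^\infty|\le B+2\le\kappa^{-1/2}$. Hence, in both cases,

$$|\theta^t-\theta^\infty|\le2\kappa^{-1/2}(1-\eta\kappa\lambda/8)^t\qquad(t\ge0).$$

**Finite samples.** The variables $\Phi_*(x)^\top\Phi_*(x)$, $|\tilde x|^2$, and the integrand of $\psi(r)$ have second moments at most a fixed power of $R$. Let $C'=C'(L)$ be any constant, and take $C$ large. By Chebyshev's inequality, with probability at least $1-\zeta$ their empirical means are all within $\lambda R^{-C'}$ of their expectations.

For large $C'$, the empirical measure then satisfies (3), (10) and the second-moment bound, with $\lambda/2$ and $2R$ in place of $\lambda$ and $R$. The argument above applies to it and gives the rate $1-\eta\kappa\lambda/16$. The event does not depend on the initialization. ∎

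### 6.4 Lemmas for Theorem 3

All quantities are now evaluated at $\theta^*$. Put $m=\min(d,m_1,\dots,m_{L-1})$. A probability is *negligible* if it is at most $\exp(-c\log^2N)$. The constant in $m\ge C\log^2N$ is chosen last. Since $N\ge m$, this lets us assume that $N$ exceeds any constant depending on $L$.

Let $p=\lceil C_1\log N\rceil\le m$, with $C_1$ chosen in Lemma 5. Let $G$ be an independent $d\times p$ standard Gaussian matrix. For each unit $u\in\mathbb R^p$, the input $Gu$ has law $\mu$. With $W_l$ the weight matrices and $D_l$ the diagonal gate matrices at the input $Gu$, define

$$y_l(e)=2^{-l/2}W_l\cdots W_1Ge,\qquad\hat y_l(e)=D_lW_l\cdots D_1W_1Ge\qquad(e\in\mathbb R^p).$$

Note that $h_l(Gu)=\hat y_l(u)$.

Outside a negligible event, all weights and all entries of $G$ are at most $N$ in absolute value. Then a single number $\Lambda=N^{C}$, with exponent independent of $C_1$, bounds all slopes. It also bounds the Lipschitz constants of $z_a$, of $y_l$ and $\hat y_l$, and of $u\mapsto h_l(Gu)$ and $u\mapsto z_a(Gu)$.

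Let $S$ be either the lucky part of a layer or the whole layer, and write $\langle y,y'\rangle_S=|S|^{-1}\sum_{i\in S}y_iy_i'$. Every node draws its weights from $N(0,\frac2{|S|}I)$ on one such *parent set* $S$. The next lemma is a standard layer-by-layer concentration argument, as in [16].

**Lemma 4 (Concentration).** *Fix a constant $\chi\in(0,\frac12)$. Outside a negligible event, for all $l<L$, both choices of $S$, and all unit $e,e',u$,*

$$\begin{gathered}|\langle y_l(e),y_l(e')\rangle_S-e\cdot e'|\le\chi,\qquad|\langle y_l(e),h_l(Gu)\rangle_S-2^{-l/2}e\cdot u|\le\chi,\\ |\langle h_l(Gu),h_l(Gu)\rangle_S-1|\le\chi .\end{gathered}$$

*For each fixed unit $u$, outside a negligible event, $\langle\hat y_l(e),\hat y_l(e)\rangle_S\ge\frac12$ for all unit $e$.*

*Proof.* Let $w\sim N(0,\frac2{|S|}I)$, and fix $y,y',h\in\mathbb R^S$ with $h\ne0$. Then

$$\mathbb E[(w\cdot y)(w\cdot y')]=2\langle y,y'\rangle_S,\qquad\mathbb E\big[\mathbf 1[w\cdot h>0](w\cdot y)(w\cdot y')\big]=\langle y,y'\rangle_S. \tag{12}$$

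The second identity follows from the first by the symmetry $w\mapsto-w$. If the normalized norms of $y,y'$ are bounded, both products have bounded sub-exponential norm. By Bernstein's inequality, an average of at least $m$ independent such terms is within any fixed constant of its mean, except with probability $2e^{-cm}$.

Fix $e,e',u$. Apply this first to the rows of $G$, and then to each layer conditionally on those below. Track both choices of $S$, and the norms of all the vectors involved. By (12), the target values propagate exactly, and each layer adds an error of at most $\chi/(2L)$. So all the estimates hold with error $\chi/2$, except with probability $Ce^{-cm}$.

Finally take a union bound over a net of the unit sphere of mesh $c\chi/\Lambda^2$. It has $\exp(O(p\log N))$ points, which $m\ge C\log^2N$ absorbs. The Lipschitz bounds extend the estimates to the sphere. ∎

**Lemma 5 (Boundaries Meet).** *There is $C_2=C_2(L)$ such that, for each test $T$ with $q=|T|$, with probability at least $1-N^{-8}$,*

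$$\mu\{x:\ |z_a(x)|\le\tau\text{ for all }a\in T\}\ge N^{-C_2}\tau^q\qquad\text{for all }\tau\in(0,1].$$

*Proof.* We find a subspace on which the $z_a$ are nearly linear, locate a common zero in it, and convert this into a volume bound.

**A linear component.** Let $a\in T$ have parent set $S$ in layer $l$, and put $\gamma_a=2^{-l/2}$. Write

$$z_a(Gu)=\sqrt2\,g_a\cdot\phi_a(u),\qquad\phi_a(u)=h_l(Gu)_S/\sqrt{|S|},$$

where $g_a$ is standard Gaussian. Let $Y_a$ be the matrix of $e\mapsto y_l(e)_S/\sqrt{|S|}$, and let $Q_a$ be its polar factor, which has orthonormal columns. On the event of Lemma 4, $\|Q_a-Y_a\|\le\chi$. Hence

$$|\phi_a(u)|\le2|u|,\qquad|Q_a^\top\phi_a(u)-\gamma_au|\le3\chi|u|. \tag{13}$$

Put $\xi_a=Q_a^\top g_a$ and $g_a^\perp=g_a-Q_a\xi_a$. Given $G$ and the lower layers, $\xi_a$ is standard Gaussian in $\mathbb R^p$. It is therefore independent of them. It is also independent of $g_a^\perp$ and of the other nodes of its layer. This has two consequences.

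- The vectors $\xi_a$, $a\in T$, are independent standard Gaussians.
- Given $G$, the layers below $a$, and all $(\xi_{a'})_{a'\in T}$, the vector $g_a^\perp$ is standard Gaussian on the orthogonal complement of the range of $Q_a$.

Let $F$ be the span of the $\xi_a$, and let $\Xi$ be the $q\times p$ matrix with rows $\xi_a/\sqrt p$. Its singular values lie in $[\frac12,2]$ except with probability $Ce^{-cp}$. This is at most $N^{-10}$ for large $C_1$.

Let $v$ be independent and uniform in the unit ball of $\mathbb R^p$. Condition on $v$ and on the variables in the second consequence. Then $\phi_a$ and the space $F+\mathbb Rv$, of dimension at most $4$, are fixed. Take a net of mesh $1/(N\Lambda)$ in its unit sphere. Gaussian tails on the net, together with $|g_a^\perp|\le N$, give

$$|g_a^\perp\cdot\phi_a(u)|\le C'\sqrt{\log N}\,|u|\qquad(u\in F+\mathbb Rv),$$

except with probability $N^{-10}$ plus a negligible term. Here $C'$ does not depend on $C_1$. Combining this with (13),

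$$\frac{z_a(Gu)}{\gamma_a\sqrt{2p}}=(\Xi u)_a+E_a(u),\qquad|E_a(u)|\le2^{L/2}\Big(6\chi+C'\sqrt{\tfrac{\log N}p}\Big)|u|$$

on $F+\mathbb Rv$. Choose $\chi$ small and $C_1$ large, so that the vector $E=(E_a)_{a\in T}$ satisfies $|E(u)|\le|u|/6$ there.

**A common zero.** Let $\Xi^+$ be the pseudo-inverse, so that $\Xi^+\Xi$ is the orthogonal projection onto $F$. The continuous map

$$v'\mapsto-\Xi^+\Xi v-\Xi^+E(v+v')$$

sends the ball of radius $2$ in $F$ into itself. By Brouwer's theorem it has a fixed point $v_0'$. At this point $z_a(G(v+v_0'))=0$ for all $a\in T$.

The events used so far fail with total probability at most $N^{-9}$ over $(\theta^*,G,v)$. By Markov's inequality, for all $\theta^*$ outside a set of probability $N^{-8}$, they fail with conditional probability at most $\frac14$. Fix such a $\theta^*$. For large $p$, we also have $\operatorname{dist}(v,F)\ge\frac12$ with probability at least $\frac34$. So all these events hold together with probability at least $\frac12$ over $(G,v)$.

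**Volume.** Given $G$, draw $v'$ uniformly from the ball of radius $3$ in $F$, independently of $v$. Put $u=(v+v')/|v+v'|$. On the events above, $v'$ lies within $\tau/(2\Lambda)$ of $v_0'$ with probability $(\tau/6\Lambda)^q$. In that case, homogeneity and $|v+v'|\ge\frac12$ give $|z_a(Gu)|\le\tau$ for all $a\in T$.

On the other hand, given $G$ and $v'$, the point $v+v'$ is uniform on a unit ball inside the ball of radius $4$. So $u$ has density at most $4^p$ with respect to the uniform law on the sphere. For a uniform direction independent of $G$, the corresponding input has law $\mu$. Hence

$$\tfrac12(\tau/6\Lambda)^q\le4^p\,\mu\{x:\ |z_a(x)|\le\tau\text{ for all }a\in T\}.$$

Since $4^p\le N^C$, the lemma follows. ∎

### 6.5 Theorem 3

*Proof.* Fix a test $T$ with head $j$ and size $q$, and order it with the head last. Put

$$\nu=N^{-C_2-12},\qquad\Lambda'=4N^9\Lambda^2,\qquad\tau=\frac{\nu}{20N\Lambda\Lambda'},\qquad X=\{x:\ |z_a(x)|\le\tau\text{ for all }a\in T\}.$$

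**Most of $X$ is clean.** Call $x\in X$ *clean* if the following hold, with slopes and signals taken at the pattern of $x$.

1. $|x|\le N$.
2. $|z_a(x)|>\nu$ for every hidden $a\notin T$.
3. The slope of each $a\in T$ is at distance at least $N^{-3}$ from the span of the slopes of the earlier nodes of $T$.
4. If $j$ is lucky, $|\beta_j|\ge\nu\tau^3$.

We bound the probability, over both $\theta^*$ and $x$, that $x$ lies in $X$ and is not clean. Write $x=Gu$ for a fixed unit $u$, and reveal the nodes from the bottom up.

Condition 1 fails with negligible probability.

For condition 2, suppose the normalized squared norms of the layers revealed so far are at least $\frac12$. Then the next $z_a(x)$ is conditionally Gaussian with variance at least $1$, so its density is at most $\frac12$. By Lemma 4 and a union bound over $a\notin T$, the probability that $x\in X$ and condition 2 fails is at most $N\nu\tau^q$ plus a negligible term.

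For condition 3, let $a$ lie in layer $l+1$. The image of its slope under $G^\top$ represents the linear form $e\mapsto w_a\cdot\hat y_l(e)$. By Lemma 4, outside a negligible event it is conditionally Gaussian with covariance at least $I_p$. It then lies within $1/N$ of a given subspace of dimension at most $2$ with probability at most $N^{-(p-2)}$. Since $\|G\|\le N^2$, condition 3 fails with negligible probability.

For condition 4, start from the coordinate vector of $j$ and propagate it through the gated lucky layers above $j$. By (12) and Bernstein's inequality, its normalized squared norm in layer $L-1$ is at least $1/(2N)$, outside a negligible event. The first coordinate of $\beta_j$ is then conditionally Gaussian with variance at least $1/N$. So condition 4 fails with probability at most $\sqrt N\nu\tau^3$ plus a negligible term.

Both $\nu$ and $\tau$ are inverse polynomial, so the negligible terms can be absorbed. The expected mass of the unclean part of $X$ is thus at most $3N\nu\tau^q$. By Markov's inequality and Lemma 5, with probability at least $1-2N^{-8}$,

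$$\mu(\text{clean points})\ge\tfrac12N^{-C_2}\tau^q. \tag{14}$$

**Clean points give sharp cubes.** Fix a cube $\mathcal C$ of $T$. Let $X_{\mathcal C}$ be the set of clean points whose pattern lies in $\mathcal C$, and suppose it is nonempty. By conditions 3 and 4, the cube is $\nu\tau^3$-sharp.

For $s\in\mathcal C$, let $\Gamma_s$ be the $q\times d$ matrix of the slopes of the nodes of $T$. Changing $s$ within the cube only adds multiples of earlier rows to the row of the head. So condition 3 gives $\det(\Gamma_s\Gamma_s^\top)\ge N^{-18}$ for every $s\in\mathcal C$. Since $\|\Gamma_s\|\le2\Lambda$, we get $\|\Gamma_s^+\|\le\Lambda'$.

Likewise, for $x\in X_{\mathcal C}$ and $a\in T$, we have $|Z_{a,s}\cdot\tilde x|\le\tau+2N\tau\le3N\tau$. Define

$$\Delta_s=5N\tau\,\Gamma_s^+(2s_a-1)_{a\in T}.$$

Let $x\in X_{\mathcal C}$, let $|y|\le\tau/\Lambda$, and put $x'=x+\Delta_s+y$. Then $|x'-x|\le10N\Lambda'\tau=\nu/(2\Lambda)$. By condition 2, no gate outside $T$ changes between $x$ and $x'$. For $a\in T$,

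$$(2s_a-1)\,Z_{a,s}\cdot\tilde x'\ge5N\tau-3N\tau-\tau>0 .$$

Applying this first to the lower nodes of $T$ and then to the head shows that $x'$ has pattern $s$.

Next let $\ell(x)=g\cdot x+g_0$ with $|g|^2+g_0^2=1$. Choose $y$ of norm $\tau/\Lambda$ parallel to $g$, in any direction if $g=0$. For $x\in X_{\mathcal C}$, put

$$H=\max\big(|\ell(x+\Delta_s)|,\ |\ell(x+\Delta_s+y)|\big).$$

Then $|g|\le2H\Lambda/\tau$ and $|g_0|\le H+(N+1)|g|$, so $H\ge\tau/(7N\Lambda)$.

Both shifts are independent of $x\in X_{\mathcal C}$ and have norm at most $1/N$. By condition 1 they reduce the Gaussian density by a factor of at most $e^2$. Integrating $H^2$ over $X_{\mathcal C}$ gives

$$\lambda_{\min}(M_s)\ge\frac1{2e^2}\Big(\frac\tau{7N\Lambda}\Big)^2\mu(X_{\mathcal C})\qquad(s\in\mathcal C).$$

Summing over cubes and using (14) proves the inequality of Assumption 1 for $T$, with $\alpha=N^{-C}$. There are at most $N^3$ tests. So Assumption 1 holds with probability at least $1-3N^{-5}$.

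**The remaining hypotheses.** Outside a negligible event, $|\theta^*|\le N^2$ and $|w_j^*|\ge1$ for all lucky hidden $j$. Also $\mathbb E|\tilde x|^4=d^2+4d+1$. So $R=N^3$ is a valid size bound, and Theorem 1 gives (3) with a deterministic $\lambda\ge N^{-C}$.

Take $r=N^{-7}\lambda R^{-C}$, with $C$ the constant of Theorem 2. Inputs with $|x|>N$ contribute negligibly to $\psi(r)$. For the others, the density bound used for condition 2 gives

$$\mathbb E_{\theta^*}\psi(r)\le2N^2\cdot N\cdot2Nr+\text{negligible}\le5N^4r .$$

By Markov's inequality, $\psi(r)\le N^7r=\lambda R^{-C}$ with probability at least $1-5N^{-3}$. The failure probabilities sum to less than $1/N$. ∎
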